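# Cross-View Message Passing: The Computational Threshold of Multi-View Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-view stochastic block model, each of $t$ sparse graphs reflects a random two-way split of $k$ hidden communities. Cohen-Addad, d'Orsi, Lattanzi and Nasser gave an efficient algorithm for views above the Kesten–Stigum threshold and left the phase transition of the model open. We locate the computational transition for large $k$. When the views have signal-to-noise ratios $\lambda_\ell<1$, it occurs at
$$\sum_{\ell}\frac{\lambda_\ell}{1-\lambda_\ell}=\frac ke .$$
Above this value, a polynomial-time algorithm labels almost every vertex correctly. Below it, no polynomial of degree $o(\sqrt n)$ in the $n$-vertex graphs achieves nonvanishing correlation with the clustering, although exhaustive search needs only $O(\log k)$ views. For large average degree we also find the sharp number of views at and above the Kesten–Stigum threshold.

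## 1 Introduction

Many clustering tasks come with several graphs on the same objects, each revealing only a coarse version of the underlying partition. The basic quantitative question is how many graphs are needed to recover the fine partition.

Cohen-Addad et al. [1] formalized this question with $k$ communities and $t$ views. Each view divides the communities at random into two sides and draws a two-community block model with signal-to-noise ratio $\lambda$. They showed that $O(\log k)$ views suffice in polynomial time when $\lambda>1$, the Kesten–Stigum condition for a single view. They left open the exact phase transition of the model.

The largest gap concerns weak views. The algorithm of [1] clusters each view separately, so it does not apply when $\lambda\le1$. The alternative they analyze merges all the graphs and needs order $k^2$ views, whereas the counting lower bound has order $\log k$.

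In this paper we determine how many views efficient estimation needs, including the leading constant. For identical views the answer is as follows.

| Strength of one view | Number of views | Range of the result |
|---|---|---|
| $\lambda<1$ | $\frac{1-\lambda}{e\lambda}\,k$ | every average degree |
| $\lambda=1$ | $\tau_*\sqrt k$, with $\tau_*\approx0.74$ | large average degree |
| $\lambda>1$ | $\log k/I(\gamma_*)$ | large average degree |

The constants $\tau_*$ and $I(\gamma_*)$ are defined in Section 4.2. The number of communities is large but fixed as $n\to\infty$. The lower bounds are unconditional statements about low-degree polynomials, the usual proxy for efficient estimation, and do not cover all algorithms.

Our contributions are:

- We give a polynomial-time algorithm that learns the unknown splits and passes messages across views.
- We prove matching lower bounds for all polynomials of degree $o(\sqrt n)$, even when the splits are revealed.
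- For weak views we allow unequal strengths and obtain the additive threshold stated in the abstract.
- We deduce an exponential gap between the numbers of views needed by exhaustive search and by low-degree estimators.

## 2 Problem Setup and Recovery Requirements

### 2.1 The Multi-View Stochastic Block Model

Labels $z_1,\dots,z_n$ are independent and uniform on $[k]$. Each view $\ell\in[t]$ has an independent uniformly random map $f_\ell:[k]\to\{\pm1\}$. We call $f(c)=(f_1(c),\dots,f_t(c))$ the *codeword* of community $c$, and $f$ the *codebook*.

Write $x_{i\ell}=f_\ell(z_i)$. Given $z$ and $f$, the pair $\{i,j\}$ is an edge of view $\ell$, independently of all other pairs and views, with probability
$$\frac{d_\ell}{n}\,(1+a_\ell\,x_{i\ell}x_{j\ell}),\qquad 0<a_\ell<\tfrac12 .$$
This is Model 1.1 of [1], with $a_\ell=\varepsilon_\ell/2$. Define
$$\lambda_\ell=d_\ell a_\ell^2,\qquad \bar f_\ell=\frac1k\sum_cf_\ell(c),\qquad L=\log k .$$
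A view is *active* if $\bar f_\ell\ne0$. Each view is inactive with probability at most $k^{-1/2}$.

The parameters $t,d_\ell,a_\ell$ may depend on $k$ but not on $n$. We let $n\to\infty$ first. Asymptotic notation refers to $k\to\infty$ unless $n$ is indicated, and $\tilde O$ hides powers of $L$. The symbol $\mathbb E$ denotes expectation with the codebook fixed, and $\mathbb E_f$ denotes expectation over the codebook.

### 2.2 Recovery and Hardness

The *agreement* of an estimate $\hat z$ is the fraction of vertices it labels correctly, maximized over permutations of $[k]$. A family of models is *easy* if an algorithm running in time polynomial in $n$, given only the graphs and the parameters, has the following guarantee. For a $1-o(1)$ fraction of codebooks, its agreement is $1-o(1)$ with probability tending to one as $n\to\infty$.

For lower bounds we use the target $\psi=\mathbf 1\{z_1=z_2\}$. Following [8], set
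$$\mathrm{Corr}_D^2=\sup_{\deg P\le D}\frac{\mathbb E[\psi P]^2}{\mathbb E[\psi^2]\,\mathbb E[P^2]},$$
where $P$ is a polynomial in the edge indicators whose coefficients may depend on $f$. Constants achieve $1/k$ and a perfect estimator achieves $1$.

A family is *low-degree hard* if, for a $1-o(1)$ fraction of codebooks, $\limsup_n\mathrm{Corr}_D^2=o(1)$ for every sequence $D=o_n(\sqrt n)$. The least mean squared error at degree $D$ is $(1-\mathrm{Corr}_D^2)/k$, so hardness persists after averaging over $f$.

### 2.3 An Auxiliary Gaussian Channel

For $\gamma\in[0,\infty)^t$, draw one uniform label $z$, put $x=f(z)$, and observe
$$h_\ell=\gamma_\ell x_\ell+\sqrt{\gamma_\ell}\,g_\ell,\qquad g\sim N(0,I_t).$$
With $h_{-\ell}$ denoting the coordinates other than $\ell$, define
$$m_\ell=\mathbb E[x_\ell\mid h],\quad \mu_\ell=\mathbb E[x_\ell\mid h_{-\ell}],\quad q_\ell(\gamma)=\mathbb E m_\ell^2,\quad \chi(\gamma)=\mathbb E\sum_c\mathbb P(z=c\mid h)^2 .$$
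Decreasing $\gamma$ degrades the channel. Hence $q_\ell$ and $\mathbb E\mu_\ell^2$ are nondecreasing in $\gamma$, and the optimal decoding error is nonincreasing.

For a scalar $\gamma$ and $H\sim N(\gamma,\gamma)$, put
$$F(\gamma)=\mathbb E\tanh H=\mathbb E\tanh^2H,\qquad I(\gamma)=\mathbb E\log(1+\tanh H).$$
Here $1-F$ is the minimum mean squared error of the binary-input Gaussian channel, and $I$ is its capacity. The function $F$ is increasing and concave [5]. It satisfies $\gamma-\gamma^2\le F(\gamma)\le\gamma$ and $F(\gamma)=\gamma-\gamma^2+O(\gamma^3)$.

## 3 Cross-View Message Passing

### 3.1 Learning the Codebook

In an active view, the expected degree of a vertex depends slightly on its side. Joint moments of degrees across views therefore reveal the moments of the codewords, and a tensor decomposition recovers the codewords themselves (Lemma 1). Inactive views are ignored from then on.

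### 3.2 The Update Rule

We describe the second stage on the local limit of the graph. This is the random tree with a uniformly labeled root in which a vertex with label $c$ has, independently for each $\ell$ and $c'$, a Poisson number of $\ell$-children with label $c'$. The mean of that number is $d_\ell(1+a_\ell f_\ell(c)f_\ell(c'))/k$.

Bounded-radius neighborhoods of two fixed vertices converge to independent copies of this tree [3, 4]. A recursion of bounded depth can therefore be run on the graph by non-backtracking message passing, and its error fraction converges in probability to its error probability on the tree.

Each vertex $v$ holds a field $h(v)\in\mathbb R^t$, initially zero. Given functions $M_\ell:\mathbb R^t\to\mathbb R$, one round computes, for each active view,
$$\tilde h_\ell(v)=a_\ell\Big(\sum_{u\text{ an }\ell\text{-child of }v}M_\ell(h(u))-d_\ell\,\mathbb EM_\ell\Big).\tag{1}$$
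Expectations of $M_\ell$ refer to a uniformly labeled vertex and its current field. Given $z_v$, the coordinates of $\tilde h(v)$ are independent shifted compound Poisson variables, with
$$\mathbb E[\tilde h_\ell\mid z_v]=\lambda_\ell x_{v\ell}\,\mathbb E[x_\ell M_\ell],\qquad \operatorname{Var}(\tilde h_\ell\mid z_v)=\lambda_\ell\,\mathbb E[(1+a_\ell x_{v\ell}x_\ell)M_\ell^2].\tag{2}$$

### 3.3 The Multilinear Variant

For weak views we use
$$M_\ell(h)=\frac1k\sum_cf_\ell(c)\prod_{j}\big(1+h_jf_j(c)\big).\tag{3}$$
Fix a constant $\vartheta<1$. The algorithm tracks deterministic numbers $b_\ell,y_\ell$, initially zero, which are updated in each round by
$$\hat s=\frac1k\sum_j(b_j+y_j),\qquad b_\ell'=\vartheta\lambda_\ell(b_\ell+1),\qquad y_\ell'=\vartheta\lambda_\ell(y_\ell+e^{\hat s}-1).\tag{4}$$
The new field is $\tilde h_\ell$, rescaled to have conditional mean $(b'_\ell\bar f_\ell^2+y'_\ell/k)\,x_{v\ell}$.

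When $\hat s$ first exceeds $3\log L$, multiply $h,b,y$ by a common factor so that $\hat s=3\log L$, and run one more round. Then clip each $h_\ell$ to $[-4,4]$ and output the label $c$ maximizing $\sum_\ell h_\ell f_\ell(c)$.

### 3.4 The Posterior-Mean Variant

For large degrees, put $\gamma^{(0)}=0$ and $\gamma_\ell^{(r+1)}=\lambda_\ell q_\ell(\gamma^{(r)})$ on active views, with zero on the others. Round $r+1$ applies (1), without rescaling, to the function $M_\ell=m_\ell$ of the channel $\gamma^{(r)}$. After a number of rounds independent of $n$, output the label maximizing $\sum_\ell h_\ell f_\ell(c)$.

## 4 Theoretical Guarantees

### 4.1 The Threshold for Weak Views

**Theorem 1 (Threshold below Kesten–Stigum).** *Fix $\eta,\delta\in(0,1)$. Suppose $\eta\le\lambda_\ell\le1-\eta$ for all $\ell$, and let $W=\sum_\ell\lambda_\ell/(1-\lambda_\ell)$.*

- ***Recovery.*** *If $W\ge(1+\delta)k/e$, the model is easy. The algorithm uses a number of arithmetic operations polynomial in $n$ and $k$, and its agreement is at least $1-k^{-2}$.*
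- ***Hardness.*** *If $W\le(1-\delta)k/e$, the model is low-degree hard, with $\limsup_n\mathrm{Corr}_D^2=O(1/k)$.*

The proof compares both algorithms and polynomials with the Gaussian channel. For polynomials, the comparison holds for an arbitrary codebook and arbitrary view strengths.

**Theorem 2 (Low-degree barrier).** *Fix all parameters and a codebook. Suppose that some $\gamma\in(0,\infty)^t$ satisfies*
$$\lambda_\ell\,\mathbb E\frac{m_\ell^2}{1-a_\ell|m_\ell|}<\gamma_\ell\qquad\text{for every }\ell.\tag{5}$$
*Then $\limsup_n\mathrm{Corr}_D^2\le\chi(\gamma)$ whenever $D=o_n(\sqrt n)$.*

Three lemmas complete the argument. The first removes the need to know the codebook.

**Lemma 1 (Codebook recovery).** *With probability tending to one as $n\to\infty$, the codebook on the active views can be recovered exactly in time polynomial in $n$, up to permuting communities and negating views. If $t=\Theta(k)$, then for a $1-o(1)$ fraction of codebooks the number of operations is polynomial in $n$ and $k$.*

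Negating a view changes neither the law of the graphs nor the output of our algorithms. The second lemma separates a view's own contribution from that of the other views.

**Lemma 2 (Channel bounds).** *For every codebook and every $\gamma$, writing $F_\ell=F(\gamma_\ell)$,*
$$\max\{F_\ell,\ F_\ell+(1-2F_\ell)\,\mathbb E\mu_\ell^2\}\le q_\ell\le F_\ell+\mathbb E\mu_\ell^2 .$$
*Moreover, $|m_\ell|\le|\mu_\ell|+|h_\ell|$ and $\chi(\gamma)\le k^{-1}\exp(4\sum_\ell\gamma_\ell)$.*

The third evaluates the contribution of the other views. A *profile* is a vector $\gamma_\ell=\Gamma_\ell(\bar f_\ell^2)$, where the $\Gamma_\ell$ are deterministic functions with values in $[0,\bar\gamma]$ and
$$t=O(k),\qquad \bar\gamma=\tilde O(k^{-1/2}),\qquad t\bar\gamma=\tilde O(1).$$
Its *mass* is $s=\sum_\ell\mathbb E_f\gamma_\ell$. Put $\kappa_\ell=\bar f_\ell^2+(e^s-1)/k$.

**Lemma 3 (Random codebooks).** *For each profile, the following hold for all $\ell,c,c'$ with probability $1-O(1/k)$ over $f$.*

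1. *$|\bar f_\ell|\le L/\sqrt k$, and $\rho(c,c'):=\sum_j\gamma_jf_j(c)f_j(c')=s\,\mathbf 1\{c=c'\}+\tilde O(k^{-1/4})$.*
2. *If $s\le4\log L$, then $\mathbb E\mu_\ell^2=\kappa_\ell+\tilde O(k^{-9/8})$ and $\mathbb E|\mu_\ell|^3=\tilde O(k^{-3/2})$.*
3. *If also $\bar\gamma=\tilde O(1/k)$, then for the function (3) in the Gaussian channel, both $\mathbb E[x_\ell M_\ell]$ and $\mathbb E[M_\ell^2\mid z=c]$ equal $\gamma_\ell+\kappa_\ell+\tilde O(k^{-5/4})$.*

These estimates explain the threshold. A fixed point of $\gamma_\ell=\lambda_\ell(\gamma_\ell+\kappa_\ell)$ has $\gamma_\ell=\kappa_\ell\lambda_\ell/(1-\lambda_\ell)$. Since $\mathbb E_f\bar f_\ell^2=1/k$, summing over views gives $s=(W/k)e^s$. This equation has a solution exactly when $W\le k/e$.

### 4.2 The Threshold for Critical and Strong Views

For a standard normal $g$, define
$$\Phi(y)=\mathbb E\sqrt{g^2+y},\qquad \tau_*=\max_{y\ge0}\frac{\log(1+y)}{\Phi(y)}\approx0.74 .$$
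For $\lambda>1$, let $\gamma_*$ be the unique positive solution of $\gamma=\lambda F(\gamma)$.

**Theorem 3 (Threshold at and above Kesten–Stigum).** *Fix $\lambda\ge1$ and $\delta\in(0,1)$, and let all views have parameters $(d,a)$ with $da^2=\lambda$. Put $t_*=\tau_*\sqrt k$ if $\lambda=1$, and $t_*=\log k/I(\gamma_*)$ if $\lambda>1$. There is $d_0=d_0(k,\lambda,\delta)$ such that, for $d\ge d_0$, the model is easy if $t\ge(1+\delta)t_*$ and low-degree hard if $t\le(1-\delta)t_*$.*

### 4.3 Interpretation as a Computational Gap

A routine union bound, of the kind used for single graphs in [17], shows that the obstruction in Theorem 1 is computational.

**Proposition 1 (Exhaustive search).** *There is an absolute constant $C$ with the following property. Let $\zeta\in(0,1)$, suppose every $\lambda_\ell\le1$, and suppose $\sum_\ell\lambda_\ell\ge C\zeta^{-2}\log k$. Then, for a $1-o(1)$ fraction of codebooks, exhaustive search attains agreement at least $1-7\zeta$ with probability tending to one.*

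For a fixed $\lambda<1$, order $\log k$ views thus contain enough information for 99% agreement, while low-degree estimators need order $k$.

## 5 Related Work

The model, the open question and the $O(\log k)$ algorithm for strong views are due to Cohen-Addad et al. [1]. Their refined lower bound concerns methods that use per-view estimates as a black box. Theorem 2 allows joint processing of all edges.

Other multilayer models have different mechanisms. Lei, Zhang and Zhu [11] find a low-degree barrier caused by unknown layer signs. Yang, Lin and Sen [12], Gong, Huang and Li [13], and Li [14] study layers whose labels are noisy copies of a common labeling. In our setting the labels of a vertex across views form a codeword, and the threshold comes from the nonlinear term $e^s$.

Message passing for block models, and the prediction that it marks the computational threshold, go back to Decelle et al. [2]. The constant $e$ arises from a similar scalar recursion for a single hidden community, in work of Deshpande and Montanari [6] and Hajek, Wu and Xu [7].

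Schramm and Wein [8] developed the low-degree framework for estimation. Montanari and Wein [10] showed that constant-degree polynomials cannot beat approximate message passing in rank-one matrix estimation. Our lower bound follows the strategy of Sohn and Wein [9], who expand the estimator in variables that are orthogonal given the labels and then exhibit a dual certificate. We build the certificate one vertex at a time from the Gaussian channel.

## 6 Conclusion

We identified the number of views at which multi-view community recovery becomes efficient, with matching low-degree lower bounds. A weak view contributes $\lambda/(1-\lambda)$, and recovery becomes efficient when the contributions total $k/e$. Sharp constants for critical and strong views of bounded degree remain open, as does the case in which $k$ grows polynomially with $n$.

## References

1. V. Cohen-Addad, T. d'Orsi, S. Lattanzi, R. Nasser. Multi-view stochastic block models. ICML, 2024. arXiv:2406.04860.
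2. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.
3. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields, 2015.
4. B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. Random Struct. Algorithms, 2007.
5. Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. Inf. Inference, 2017.
6. Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. Found. Comput. Math., 2015.
7. B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. J. Appl. Probab., 2018.
8. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
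9. Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.
10. A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Probab. Theory Relat. Fields, 2025.
11. J. Lei, A. Zhang, Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
12. X. Yang, B. Lin, S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. Preprint, 2024.
13. S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
14. Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
15. S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.
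16. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
17. J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT, 2016.

# Appendix

## A Proof of Lemma 1

By negating views, assume $\bar f_\ell\ge0$. Let $\xi_{i\ell}=(\deg_\ell(i)-d_\ell)/(d_\ell a_\ell)$. Given $z_i=c$, the degrees converge to independent Poisson variables with means $d_\ell(1+a_\ell\bar f_\ell f_\ell(c))$, and all their moments are bounded. Hence, for each set $S$ of views,
$$\frac1n\sum_i\prod_{\ell\in S}\xi_{i\ell}\ \longrightarrow\ \Big(\prod_{\ell\in S}\bar f_\ell\Big)\,\frac1k\sum_c\prod_{\ell\in S}f_\ell(c)$$
in probability. The limit is an integer multiple of $k^{-|S|-1}$, so rounding recovers it exactly.

Singletons give $\bar f_\ell^2$. Division then gives all moments of the codewords on the active views. Fourier inversion on the cube recovers the multiset of codewords, which proves the first claim.

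Now let $t=\Theta(k)$. With probability $1-o(1)$, only $\tilde O(\sqrt k)$ views are inactive, and distinct codewords have inner product $\tilde O(\sqrt k)$ by Hoeffding's inequality. Restrict to the active views. The normalized Gram matrix of the vectors $f(c)^{\otimes3}$ has off-diagonal entries $\tilde O(k^{-3/2})$, so these vectors are linearly independent. No two codewords are parallel.

Since $f_\ell(c)^2=1$, the moments with $|S|\le7$ determine
$$\sum_cf(c)^{\otimes3}\otimes f(c)^{\otimes3}\otimes f(c).$$
Jennrich's algorithm [15] finds the rank-one terms of a three-way array with polynomially many operations whenever the factors in each of the first two modes are linearly independent and those in the third are pairwise nonparallel. It returns the tensors $f(c)^{\otimes7}$, whose diagonals are the codewords. ∎

## B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Bayes' rule gives $m_\ell=\tanh(\operatorname{artanh}\mu_\ell+h_\ell)$, so $|m_\ell|\le|\mu_\ell|+|h_\ell|$.

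Let $T=\tanh h_\ell$, and let $\mathbb E_{\rm sym}$ refer to the law of $h_\ell$ under a uniform input sign. Given $h_{-\ell}$, the variable $h_\ell$ has density $1+\mu_\ell T$ with respect to that law. Also $m_\ell-\mu_\ell=(1-\mu_\ell^2)T/(1+\mu_\ell T)$. By symmetry,
$$\mathbb E[m_\ell^2\mid h_{-\ell}]=\mu_\ell^2+(1-\mu_\ell^2)^2\,\mathbb E_{\rm sym}\frac{T^2}{1-\mu_\ell^2T^2}.$$
The last term lies between $(1-2\mu_\ell^2)F_\ell$ and $F_\ell$. In addition, $1-q_\ell\le\mathbb E(x_\ell-T)^2=1-F_\ell$. This proves the bounds on $q_\ell$.

Finally, $\chi$ is the expected posterior probability of the true label. Jensen's inequality gives $\sum_ce^{\langle h,f(c)\rangle}\ge k\,e^{\langle h,\bar f\rangle}$, so
$$\chi\le k^{-1}\,\mathbb Ee^{\langle h,x-\bar f\rangle}\le k^{-1}e^{4\sum_\ell\gamma_\ell}.\qquad∎$$

**Proof of Lemma 3.**

*Part 1.* For $c\ne c'$, exchangeability gives
$$\mathbb E_f[f_j(c)f_j(c')\mid\bar f_j]=\frac{k\bar f_j^2-1}{k-1}.$$
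Hence $|\mathbb E_f\rho(c,c')|\le2t\bar\gamma/(k-1)$, while $\mathbb E_f\rho(c,c)=s$. Hoeffding's inequality bounds each fluctuation by $L\bar\gamma\sqrt t=\tilde O(k^{-1/4})$, and each $|\bar f_\ell|$ by $L/\sqrt k$, with failure probability at most $2e^{-L^2/2}$. Take a union bound.

*A quadratic form estimate.* Fix $\ell$ and assume $s=O(\log L)$. Call a symmetric $k\times k$ matrix $K$ *flat* if all its entries are $\tilde O(1)$ and, outside at most one row and column,
$$K(c,c')=e^{s\mathbf 1\{c=c'\}}+\tilde O(k^{-1/4}).$$
Then $B=K-\mathbf 1\mathbf 1^\top$ has $\|B\|_F=\tilde O(k^{3/4})$ and $\operatorname{tr}B=k(e^s-1)+\tilde O(k^{3/4})$.

If $K$ does not depend on $f_\ell$, the Hanson–Wright inequality [16] gives $|f_\ell^\top Bf_\ell-\operatorname{tr}B|\le L^2\|B\|_F$ except with probability $2e^{-\Omega(L^2)}$. For flat $K$ it follows that
$$\frac{f_\ell^\top Kf_\ell}{k^2}=\kappa_\ell+\tilde O(k^{-5/4}),\qquad \frac{\mathbf 1^\top K\mathbf 1}{k^2}=1+\tilde O(k^{-1/4}),\qquad \frac{\mathbf 1^\top Kf_\ell}{k^2}=\tilde O(k^{-1/4}).\tag{6}$$
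The last two estimates use only the entrywise bounds. We apply (6) to $O(k^2)$ matrices, so a union bound suffices.

*Part 2.* Let $\mathbb E_0$ and $\|\cdot\|_p$ refer to independent $h_j\sim N(0,\gamma_j)$ for $j\ne\ell$. Define
$$\Lambda_c=\exp\sum_{j\ne\ell}\big(h_jf_j(c)-\gamma_j/2\big),\qquad Z=\frac1k\sum_c\Lambda_c,\qquad N=\frac1k\sum_cf_\ell(c)\Lambda_c .$$
The true law of $h_{-\ell}$ has density $Z$, and $\mu_\ell=N/Z$. By Part 1, the matrix
$$\mathbb E_0[\Lambda_c\Lambda_{c'}]=\exp\sum_{j\ne\ell}\gamma_jf_j(c)f_j(c')$$
is flat. So (6) gives $\mathbb E_0N^2=\kappa_\ell+\tilde O(k^{-5/4})$ and $\|Z-1\|_2=\tilde O(k^{-1/8})$.

Let $N'$ be defined like $N$ with $7\gamma$ in place of $\gamma$. As functions of standard Gaussians, $N=T_{1/\sqrt7}N'$, where $T_r$ is the Gaussian noise operator. Nelson's hypercontractive inequality $\|T_{1/\sqrt{p-1}}\varphi\|_p\le\|\varphi\|_2$, together with (6) for $7\gamma$, gives $\|N\|_8=\tilde O(k^{-1/2})$.

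Jensen's inequality gives $Z\ge\exp\sum_{j\ne\ell}(h_j\bar f_j-\gamma_j/2)$, so $\|1/Z\|_4\le e^{3\sum_j\gamma_j}=\tilde O(1)$. By Hölder's inequality,
$$|\mathbb E\mu_\ell^2-\mathbb E_0N^2|=\Big|\mathbb E_0\frac{N^2(1-Z)}Z\Big|\le\|N\|_8^2\,\|Z-1\|_2\,\|1/Z\|_4=\tilde O(k^{-9/8}),$$
$$\mathbb E|\mu_\ell|^3=\mathbb E_0\frac{|N|^3}{Z^2}\le\|N\|_6^3\,\|1/Z\|_4^2=\tilde O(k^{-3/2}).$$

*Part 3.* Both $\mathbb E[x_\ell M_\ell]$ and $\mathbb E[M_\ell^2\mid z=c_0]$ have the form
$$k^{-2}\sum_{c,c'}f_\ell(c)f_\ell(c')\prod_jK_j(c,c').$$
In the first case $K_j=1+\gamma_jf_j(c)f_j(c')$. In the second,
$$K_j=1+\gamma_jf_j(c_0)\big(f_j(c)+f_j(c')\big)+(\gamma_j+\gamma_j^2)f_j(c)f_j(c').$$
Up to $\tilde O(1/k)$, the logarithm of $K=\prod_{j\ne\ell}K_j$ is $\rho(c,c')$ in the first case and $\rho(c,c')+\rho(c_0,c)+\rho(c_0,c')$ in the second. Thus $K$ is flat, with exceptional index $c_0$.

The remaining factor $f_\ell(c)f_\ell(c')K_\ell$ equals $f_\ell(c)f_\ell(c')+\gamma_\ell$ in the first case. In the second it has the additional terms $\gamma_\ell f_\ell(c_0)(f_\ell(c)+f_\ell(c'))+\gamma_\ell^2$. Now apply (6) and $\gamma_\ell=\tilde O(1/k)$. ∎

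## C Proof of Theorem 2

The following identity trades a function of one label for derivatives. We use multi-index notation, with $\nu\in\mathbb N^t$.

**Lemma 4 (One-vertex identity).** *Let $\varphi:[k]\to\mathbb R$ and $\omega:[k]\to(0,\infty)$. There are functions $u_\nu:[k]\to\mathbb R$ such that every polynomial $G$ on $\mathbb R^t$ satisfies*
$$\mathbb E[\varphi(z)G(x)]=\sum_\nu\mathbb E\Big[u_\nu(z)\,\frac{\partial^\nu G(x)}{\nu!}\Big],$$
*and*
$$\sum_\nu\frac{\gamma^\nu}{\nu!}\,\mathbb E\frac{u_\nu(z)^2}{\omega(z)}=\mathbb E\,\frac{\mathbb E[\varphi\mid h]^2}{\mathbb E[\omega\mid h]} .\tag{7}$$

*Proof.* Let $He_\nu$ be the monic Hermite polynomials, and put
$$U=\omega(z)\,\frac{\mathbb E[\varphi\mid h]}{\mathbb E[\omega\mid h]},\qquad u_\nu(z)=\gamma^{-\nu/2}\,\mathbb E[U\,He_\nu(g)\mid z].$$
For an independent standard Gaussian vector $g'$, with operations taken coordinatewise, define
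$$\hat G(h)=\mathbb E_{g'}\,G\big(h/\gamma+\mathrm i\,g'/\sqrt\gamma\big)=\sum_\nu\frac{\partial^\nu G(x)}{\nu!}\,\gamma^{-\nu/2}He_\nu(g).$$
This is a function of $h$ alone, and $\mathbb E[\hat G\mid z]=G(x)$. Since $\mathbb E[U\mid h]=\mathbb E[\varphi\mid h]$, we get $\mathbb E[\varphi G]=\mathbb E[\varphi\hat G]=\mathbb E[U\hat G]$, which is the first identity.

Parseval's identity gives $\mathbb E[U^2\mid z]=\sum_\nu\gamma^\nu u_\nu(z)^2/\nu!$. Dividing by $\omega(z)$ and averaging gives (7). ∎

By (5), we can fix $\theta_\ell\in(0,2]$ such that
$$\mathbb E\frac{m_\ell^2}{1-a_\ell|m_\ell|}\le\theta_\ell,\qquad \lambda_\ell\theta_\ell<\gamma_\ell .$$
Let $\theta_{\min}=\min_\ell\theta_\ell$. Since $D=o_n(\sqrt n)$, for large $n$ and every $\ell$,
$$\lambda_\ell\theta_\ell+\frac{8\lambda_\ell D(D+2)}{n\,\theta_{\min}}\le\gamma_\ell.\tag{8}$$

**Step 1: orthogonal expansion.** A potential edge is a pair $\alpha=(\{i,j\},\ell)$. Its indicator $A_\alpha$ has conditional mean $p_\alpha=d_\ell\omega_\alpha/n$, where $\omega_\alpha=1+a_\ell x_{i\ell}x_{j\ell}\ge\frac12$.

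We may take $P$ multilinear. For a set $\beta$ of potential edges, let $P_\beta$ be the partial derivative of $P$ in the variables of $\beta$, evaluated at $p$. Then
$$P=\sum_\beta P_\beta\prod_{\alpha\in\beta}(A_\alpha-p_\alpha),$$
and the terms are orthogonal given the labels. With $p^\beta=\prod_{\alpha\in\beta}p_\alpha$, this gives
$$\mathbb E[\psi P]=\mathbb E[\psi P_\emptyset],\qquad \mathbb EP^2\ge(1-o_n(1))\sum_\beta\mathbb E[P_\beta^2\,p^\beta].\tag{9}$$

Fix a vertex $v$ and all other labels, and regard $P_\beta$ as a polynomial in $x_v\in\mathbb R^t$. By the chain rule,
$$\frac{\partial^\nu_{x_v}P_\beta}{\nu!}=\sum_S P_{\beta\cup S}\prod_{(\{v,j\},\ell)\in S}\frac{d_\ell a_\ell}{n}\,x_{j\ell}.\tag{10}$$
The sum is over sets $S$ of potential edges at $v$ that are disjoint from $\beta$ and have *type* $\nu$, meaning $\nu_\ell$ edges in view $\ell$.

**Step 2: exploration.** We repeatedly rewrite $\mathbb E[\psi P_\emptyset]$ as a sum of terms $\mathbb E[C\,P_\beta]$. Each term carries a set of *seen* vertices, some of which are *open*. The invariant is that $C$ depends on the label of an open vertex $v$ only through one factor $\varphi_v(z_v)$.

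Initially vertices 1 and 2 are seen and only vertex 1 is open, with $\varphi_1=\mathbf 1\{\cdot=z_2\}$ and $\omega_1=1$.

In each term, *process* the smallest open vertex $v$. This means conditioning on all other labels, applying Lemma 4 with $(\varphi_v,\omega_v)$ and $G=P_\beta$, substituting (10), and closing $v$. In the term indexed by $S$, inspect the edges $\alpha=(\{v,j\},\ell)\in S$ in order of their views.

- If $j$ is unseen, call $\alpha$ a *tree edge*. Make $j$ seen and open, with $\varphi_j=f_\ell$ and $\omega_j=1+a_\ell x_{v\ell}f_\ell$, and write $\ell(j)=\ell$.
- If $j$ is seen, call $\alpha$ a *surplus edge*. If $j$ is open, *cancel* it, meaning close it without processing.

Edges of $S$ in one view have distinct endpoints, so the order within a view is irrelevant. Cancellation preserves the invariant. Terms with more than $D$ edges vanish and are dropped, so at most $D+2$ vertices are ever seen.

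The procedure ends with a finite sum over histories $H$:
$$\mathbb E[\psi P]=\sum_H\mathbb E[C_H\,P_{\beta(H)}],\qquad \frac{C_H^2}{p^{\beta(H)}}=\prod_{v\text{ processed}}u_v^2\prod_{\alpha\in\beta(H)}\frac{\lambda_{\ell(\alpha)}}{n\,\omega_\alpha}.$$
Here $u_v$ is the factor supplied by Lemma 4 at $v$, and $\ell(\alpha)$ is the view of $\alpha$.

**Step 3: histories with the same edges.** All histories with edge set $\beta$ have the same number of surplus edges, namely $r=|\beta|-|V(\beta)\setminus\{1,2\}|$.

Given $\beta$, a history is determined by which endpoint generated each edge. The tree edges form a tree rooted at vertex 1 and are generated by parents. It is therefore enough to specify the surplus edges and their generating endpoints, so there are at most $(2D)^r$ such histories. Cauchy–Schwarz and (9) give
$$\mathbb E[\psi P]^2\le(1+o_n(1))\,\mathbb EP^2\cdot\sum_H(2D)^{r(H)}\,\mathbb E\frac{C_H^2}{p^{\beta(H)}} .\tag{11}$$

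**Step 4: summing the weights.** Before taking the expectation, the summand in (11) is at most the product of the following factors:

- $u_v^2/\omega_v(z_v)$ for each processed vertex;
- $2$ for each cancelled vertex;
- $\lambda_\ell/n$ for each tree edge of view $\ell$;
- $4D\lambda_\ell/n$ for each surplus edge of view $\ell$.

Consider a partial history in which vertex 1 has been processed, and fix $z_2$ and the labels of the processed vertices. We claim that the sum over its completions of the expected product of future factors is at most $\prod_{j\text{ open}}\theta_{\ell(j)}$.

We use backward induction. The claim is trivial when no vertex is open. Otherwise let $v$ be the next vertex, and apply the induction hypothesis after $S$ has been chosen. Factor out the $\theta$'s of the other vertices that are currently open. A new tree edge then contributes $\lambda_\ell\theta_\ell/n$. A surplus edge cancels at most one vertex, so it contributes at most $8D\lambda_\ell/(n\theta_{\min})$.

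List the edges of $S$ in order of their views. Each edge has at most $n$ unseen and at most $D+2$ seen choices of endpoint, and each set of type $\nu$ is listed in $\nu!$ ways. By (8), the sets of type $\nu$ contribute at most $\gamma^\nu/\nu!$ in total.

Averaging over $z_v$ and using (7), with $\ell=\ell(v)$ and $\sigma$ the sign of the parent of $v$ in that view, we obtain the factor
$$\sum_\nu\frac{\gamma^\nu}{\nu!}\,\mathbb E\frac{u_\nu^2}{\omega_v}=\mathbb E\frac{m_\ell^2}{1+\sigma a_\ell m_\ell}\le\theta_\ell .$$
This proves the claim.

The same computation at vertex 1, averaged over $z_2$, bounds the sum in (11) by
$$\frac1k\sum_c\mathbb E\,\mathbb P(z=c\mid h)^2=\frac{\chi(\gamma)}k .$$
Since $\mathbb E\psi^2=1/k$, the theorem follows. ∎

## D Proof of Theorem 1

### D.1 Hardness

Here $t\le W/\eta=O(k)$. Use the profile
$$\gamma_\ell=\frac{\lambda_\ell}{1-\lambda_\ell}\Big(\min\{\bar f_\ell^2,L^2/k\}+\frac{e-1}k\Big).$$
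It has $\bar\gamma=\tilde O(1/k)$ and mass $s\le eW/k\le1-\delta$. On the event of Lemma 3, the minimum equals $\bar f_\ell^2$.

Since $a_\ell<\frac12$ and $\mathbb E|h_\ell|^3=\tilde O(k^{-3/2})$, Lemmas 2 and 3 give, for large $k$,
$$\mathbb E\frac{m_\ell^2}{1-a_\ell|m_\ell|}\le q_\ell+\mathbb E|m_\ell|^3\le\gamma_\ell+\bar f_\ell^2+\frac{e^{1-\delta}-1+o(1)}k<\gamma_\ell+\bar f_\ell^2+\frac{e-1}k=\frac{\gamma_\ell}{\lambda_\ell}.$$
So (5) holds. Also $\sum_\ell\gamma_\ell=s+o(1)\le1$. Theorem 2 and Lemma 2 now give $\limsup_n\mathrm{Corr}^2_D\le e^4/k$. ∎

### D.2 Recovery

Discard views until $(1+\delta)k/e\le W\le k$, so that $t=\Theta(k)$. By Lemma 1 we may treat the active codebook as known. Choose $\vartheta<1$ and an integer $R$, depending only on $\eta$ and $\delta$, such that
$$\sum_{i=1}^R(\vartheta\lambda)^i\ge\frac{1+\delta/2}{1+\delta}\cdot\frac\lambda{1-\lambda}\qquad\text{for all }\lambda\in[\eta,1-\eta].$$

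**Step 1: the schedule.** By (4), the numbers $v_\ell=b_\ell+y_\ell$ evolve as $v_\ell'=\vartheta\lambda_\ell(v_\ell+e^{\hat s})$ and increase from zero. Write $\hat s_r$ for the value after $r$ rounds. Then $\hat s_1=\Omega(1)$, and
$$\hat s_{r+R}\ge(1+\delta/2)\,e^{\hat s_r-1}\ge(1+\delta/2)\,\hat s_r .$$
So the algorithm stops after $O(\log L)$ rounds. Throughout, $v_\ell=O(L^3)$, and after the last round $\hat s=\Omega(L^3)$.

To each stage associate the profile
$$\gamma_\ell=(b_\ell\bar f_\ell^2+y_\ell/k)\,\mathbf 1\{0<|\bar f_\ell|\le L/\sqrt k\}.$$
Its mass is $\hat s+\tilde O(k^{-1/2})$. The schedule is deterministic, so Lemma 3 holds for all these profiles simultaneously with probability $1-o(1)$.

**Step 2: the invariant.** We claim that, given the label of a vertex, the coordinates of its field are independent, with means $\gamma_\ell x_\ell$ and variances at most $\gamma_\ell$. This holds initially. It is preserved when $h$ and $\gamma$ are multiplied by a common factor in $(0,1]$.

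Suppose it holds before a round. The function $M_\ell$ is multilinear. Its conditional mean therefore depends only on the coordinate means, and its conditional second moment is nondecreasing in the coordinate variances. In particular, $\mathbb E[M_\ell\mid z=c]=M_\ell\big((\gamma_jf_j(c))_j\big)$, so the centering and rescaling constants are computable with polynomially many operations.

For an active view, put $Q_\ell=\gamma_\ell+\bar f_\ell^2+(e^{\hat s}-1)/k$. Then
$$\mathbb E[x_\ell M_\ell]=(1+o(1))Q_\ell,\qquad \max_c\mathbb E[M_\ell^2\mid z=c]\le(1+o(1))Q_\ell .$$
In the first round these relations are exact, since $M_\ell=\bar f_\ell$. In later rounds they follow from Part 3 of Lemma 3, because $Q_\ell=\Omega(1/k)$.

By (2) and $\bar f_\ell=o(1)$, the raw field has conditional mean $(1+o(1))\lambda_\ell Q_\ell x_\ell$ and variance at most $(1+o(1))\lambda_\ell Q_\ell$. The next profile is $\gamma'_\ell=\vartheta\lambda_\ell Q_\ell$, so the rescaling factor is $\vartheta+o(1)$. The new variance is at most $(\vartheta+o(1))\gamma'_\ell\le\gamma'_\ell$. This proves the claim.

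**Step 3: decoding.** Clipping does not increase variance. It changes the mean by at most $\mathbb E(|h_\ell|-4)_+\le\mathbb Eh_\ell^2/16\le\gamma_\ell/8$.

Let $c$ be the true label and let $c'\ne c$. By Part 1 of Lemma 3,
$$\Delta:=\sum_{\ell:\,f_\ell(c)\ne f_\ell(c')}\gamma_\ell=\frac{\rho(c,c)-\rho(c,c')}2=\Omega(L^3).$$
Half the difference between the scores of $c$ and $c'$ is a sum of bounded independent variables, with mean at least $7\Delta/8$ and variance at most $\Delta$. By Bernstein's inequality it is nonpositive with probability $e^{-\Omega(L^3)}$.A union bound over $c'$ gives error probability $ke^{-\Omega(L^3)}<k^{-2}$ on the tree. Local convergence transfers this to the graph. ∎

## E Proof of Theorem 3

### E.1 Reduction to the Gaussian Channel

For hardness, it suffices to find a positive $\gamma$ with $\lambda q_\ell(\gamma)<\gamma_\ell$ for all $\ell$ and $\chi(\gamma)=o(1)$. Indeed, $a\to0$ as $d\to\infty$, so (5) then holds for large $d$.

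For recovery, keep exactly $\lceil(1+\delta)t_*\rceil$ views and use Lemma 1 and the posterior-mean variant. Fix the codebook and let $d\to\infty$. We show by induction that the field after $r$ rounds converges in law, given the label, to the output of the channel $\gamma^{(r)}$.

The function $m_\ell$ is bounded and continuous, and $\mathbb E[x_\ell m_\ell]=\mathbb Em_\ell^2$ in the channel. Hence the mean and variance in (2) converge to $\gamma_\ell^{(r+1)}x_{v\ell}$ and $\gamma_\ell^{(r+1)}$. The cumulant of order $j\ge3$ is $O(da^j)\to0$, which completes the induction.

By monotonicity and continuity, $\gamma^{(r)}$ increases to a fixed point $\gamma^\infty$. The output rule is optimal in the channel, and ties between distinct codewords have probability zero. So it suffices to show that the channel $\gamma^\infty$ has decoding error $o(1)$, and then to take first $r$ and then $d$ large.

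For each $k$, only finitely many values of $t$ and codebooks are involved. Thus $r$ and $d_0$ can be chosen uniformly.

### E.2 The Case $\lambda=1$

**Hardness.** Let $y>0$ attain the maximum defining $\tau_*$, and use the profile
$$\gamma_\ell=\big(\min\{\bar f_\ell^2,L^2/k\}+y/k\big)^{1/2}.$$
By the central limit theorem, its mass is
$$s=\frac t{\sqrt k}\big(\Phi(y)+o(1)\big)\le(1-\delta+o(1))\log(1+y).$$
Lemmas 2 and 3 give
$$q_\ell\le\gamma_\ell-\gamma_\ell^2+\kappa_\ell+o(1/k)=\gamma_\ell-\frac{1+y-e^s-o(1)}k<\gamma_\ell ,$$
and $\chi=O(1/k)$.

**Recovery.** At the fixed point, Lemma 2 and $\gamma-\gamma^2\le F(\gamma)\le\gamma$ give $(\gamma_\ell^\infty)^2\ge(1-2\gamma_\ell^\infty)\,\mathbb E\mu_\ell^2$ on active views. Therefore
$$\gamma_\ell^\infty\ge\min\Big\{k^{-1/4},\ (1-o(1))\sqrt{\mathbb E\mu_\ell^2}\Big\}.\tag{12}$$

Choose $\vartheta<1$ with $\vartheta(1+\delta)>1+\delta/2$. For $0\le y\le L^3$, define the profile
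$$\gamma_\ell(y)=\vartheta\,(\bar f_\ell^2+y/k)^{1/2}\,\mathbf 1\{0<|\bar f_\ell|\le L/\sqrt k\}.$$
The maps $u\mapsto\sqrt{u^2+y}$ are 1-Lipschitz. Hence, uniformly in $y$, the mass is $s(y)=(1+o(1))\vartheta(1+\delta)\tau_*\Phi(y)$. In particular,
$$s(y)\ge(1+\delta/2)\log(1+y),\qquad s(y)=\Omega(\sqrt{1+y}).$$

Since $\mathbb E\mu_\ell^2\ge\bar f_\ell^2$, inequality (12) gives $\gamma^\infty\ge\gamma(0)$. Suppose $\gamma^\infty\ge\gamma(y)$ and $s(y)\le3\log L$. Monotonicity, Part 2 of Lemma 3 and (12) then give $\gamma^\infty\ge\gamma(y')$, where $\log(1+y')=s(y)$.

After the first step, $\log(1+y)$ is bounded below by a constant and grows geometrically. Within $O(\log L)$ deterministic steps we reach $s(y)\ge3\log L$. Decrease $y$ to obtain equality and take one more step. This yields $\gamma^\infty\ge\gamma(L^3-1)$, a profile of mass $\Omega(L^{3/2})$.

By Part 1 of Lemma 3, any two codewords differ on views of total $\gamma$-weight $\Omega(L^{3/2})$. A Gaussian tail bound gives decoding error at most $ke^{-\Omega(L^{3/2})}=o(1)$.

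### E.3 The Case $\lambda>1$

**Recovery.** Since $t=O(L)$, all views are active with probability $1-o(1)$. Then $\gamma^\infty_\ell\ge\lambda\bar f_\ell^2>0$, and Lemma 2 gives $\gamma_\ell^\infty\ge\lambda F(\gamma_\ell^\infty)$. By concavity, $\gamma_\ell^\infty\ge\gamma_*$.

Shannon's random coding theorem states that a uniformly random binary code of rate bounded away from, and below, $I(\gamma_*)$ has vanishing average error on this channel. Our rate is $L/t\le I(\gamma_*)/(1+\delta)$, so the theorem applies. Markov's inequality then gives error $o(1)$ for a $1-o(1)$ fraction of codebooks.

**Hardness.** Choose a constant $\gamma>\gamma_*$ with $tI(\gamma)\le(1-\delta/2)L$, and use it in every coordinate. By concavity, $\lambda F(\gamma)<\gamma$.

Let $Q(h)$ be the output density for a uniform input on $\{\pm1\}^t$, and put
$$\iota=\log\frac{p(h\mid z)}{Q(h)}=\sum_\ell\log\big(1+\tanh(x_\ell h_\ell)\big).$$
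For every codebook, the summands are independent and identically distributed, with mean $I(\gamma)$, finite variance and upper bound $\log2$. With $u=(1-\delta/4)L$, Bernstein's inequality gives $\mathbb P(\iota>u)\le k^{-\Omega(1)}$.

On $\{\iota\le u\}$, the posterior probability of the true label is at most $e^uQ(h)/(k\,p(h))$, where $p$ is the marginal density of $h$. This bound has expectation $e^u/k$. Hence $\chi\le k^{-c_1}$ for a constant $c_1>0$.

Now $\mu_\ell=\sum_cf_\ell(c)\,\mathbb P(z=c\mid h_{-\ell})$, and neither these weights nor the law of $h_{-\ell}$ involves $f_\ell$. Therefore
$$\mathbb E_f\mathbb E\mu_\ell^2=\mathbb E_f\mathbb E\sum_c\mathbb P(z=c\mid h_{-\ell})^2\le\mathbb E_f\chi\le k^{-c_1}.$$
Markov's inequality and a union bound over the $O(L)$ views give $\max_\ell\mathbb E\mu_\ell^2=o(1)$ with probability $1-o(1)$. By Lemma 2, $\lambda q_\ell\le\lambda F(\gamma)+o(1)<\gamma$. ∎

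## F Proof of Proposition 1

Let $\Sigma=\sum_\ell\lambda_\ell$. For a candidate labeling $z'$ and codebook $f'$, put $x'_{i\ell}=f'_\ell(z_i')$. Output a maximizer of
$$\sum_\ell a_\ell\sum_{i<j}\big(A^{(\ell)}_{ij}-d_\ell/n\big)\,x'_{i\ell}x'_{j\ell},$$
where $A^{(\ell)}$ is the adjacency matrix of view $\ell$.

Given the true labels, this score has mean $\frac12\sum_\ell\lambda_\ell(n\,r_\ell^2-1)$, where $r_\ell=\frac1n\sum_ix_{i\ell}x'_{i\ell}$. Its variance is at most $n\Sigma$. By Bernstein's inequality, it deviates by more than $\zeta n\Sigma/4$ with probability $e^{-\Omega(\zeta^2n\Sigma)}$. For large $C$, a union bound covers all $k^n2^{kt}$ candidates. Comparison with the truth then shows that the maximizer satisfies $\sum_\ell\lambda_\ell(1-r_\ell^2)\le\zeta\Sigma$.

Negate views of $f'$ so that every $r_\ell\ge0$, and measure Hamming distance with weights $\lambda_\ell/\Sigma$. The average distance between $f'(z'_i)$ and $f(z_i)$ is at most $\zeta/2$. It is therefore below $1/6$ for all but $3\zeta n$ vertices.

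By Hoeffding's inequality, the true codewords are at pairwise distance at least $1/3$ with probability $1-o(1)$. So $z_i=\pi(z'_i)$ for those vertices, where $\pi(c')$ is the label of the true codeword nearest to $f'(c')$.

Each community has $(1+o_n(1))n/k$ vertices, so the image of $\pi$ has at least $(1-3\zeta-o_n(1))k$ elements. Consequently at most $(3\zeta+o_n(1))k$ communities have more than one preimage. On the remaining communities $\pi$ extends to a permutation, which gives agreement at least $1-6\zeta-o_n(1)$. ∎
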